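\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{note}[subsection]{Note}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\tri}{\triangle}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Optimal quantization on the Sierpi\'nski gasket]{Optimal quantization on the Sierpi\'nski gasket: exact $3^k$-means and the lower quantization coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exact optimal quantizers for fractal measures have so far been found by using the gaps between the pieces of the fractal. We treat the uniform measure on the classical equilateral Sierpi\'nski gasket of side one, which is connected, under squared Euclidean error. For every $k$, the centroids of the $3^k$ triangles of level $k$ form the only optimal set of $3^k$-means. For every $n$, the $n$th quantization error is at least $\frac19 n^{-\log 4/\log 3}$, with equality exactly when $n$ is a power of $3$. Thus the lower quantization coefficient is $\frac19$. The upper coefficient is at least $9$ percent larger, so the quantization coefficient does not exist. A comparison principle gives the corresponding results for every equilateral stretched Sierpi\'nski triangle with equal weights and a common ratio $s\le\frac12$. On the gasket we also show that an optimal set of $n$-means agrees with the centroids of level $k$ apart from $O(|n-3^k|)$ defects, whose influence decays at least doubly exponentially.
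\end{abstract}

\maketitle

\section{Introduction}

Quantization asks how well a probability distribution can be represented by $n$ points. The question comes from signal compression, and in statistics it is known as the $n$-means problem. Our general reference is the monograph \cite{GL}; the survey \cite{KZ} covers fractal measures.

\begin{defi}
Let $P$ be a compactly supported Borel probability measure on $\R^2$, and let $\|\cdot\|$ be the Euclidean norm. The \emph{distortion error} of a finite set $\alpha\subset\R^2$ and the \emph{$n$th quantization error} of $P$ are
\[
V(P;\alpha):=\int\min_{a\in\alpha}\|x-a\|^2\,dP(x),\qquad
V_n(P):=\inf\{V(P;\alpha):1\le\card(\alpha)\le n\}.
\]
A set attaining the infimum is an \emph{optimal set of $n$-means}.
\end{defi}

The \emph{quantization dimension} of $P$ is $D=\lim_n 2\log n/(-\log V_n(P))$, when the limit exists. The lower and upper limits of $n^{2/D}V_n(P)$ are the \emph{lower} and \emph{upper quantization coefficients}. If they agree, their common value is the \emph{quantization coefficient}. The \emph{Voronoi region} $M(a|\alpha)$ consists of the points for which $a$ is a nearest element of $\alpha$. We use the following facts from \cite[Section~4]{GL}.

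\begin{prop}\label{centroid}
Let $P$ have infinite compact support. Then optimal sets of $n$-means exist, and each has exactly $n$ elements. If $\alpha$ is such a set, its Voronoi regions have positive measure and overlap in null sets, and each $a\in\alpha$ is the centroid of $M(a|\alpha)$ with respect to $P$.
\end{prop}

For self-similar measures satisfying the open set condition, Graf and Luschgy proved that the lower and upper coefficients are positive and finite \cite{GL3}. They agree in the non-arithmetic case \cite{GL4} (see also \cite{Po}). These theorems give no values, and the second does not apply when all weights and all ratios are equal.

Exact results began with the Cantor distribution \cite{GL2}. Kreitmeier \cite{K} treated uniform distributions on Cantor-like sets in higher dimensions, under a separation condition and a monotonicity condition on the first few errors. \c C\"omez and Roychowdhury \cite{CR} treated the stretched Sierpi\'nski triangle with ratio $\frac13$. In all these cases the quantization coefficient does not exist. For a nonuniform stretched triangle, Pandey and Roychowdhury \cite{PR} proposed an induction formula that passes from $n$ to $n+1$ by splitting one Voronoi region. That paper was our starting point, although we use none of its results.

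These works share one step: the gaps are shown to be so wide that no optimal point serves two pieces of the fractal. This step is unavailable for the Sierpi\'nski gasket itself, whose pieces touch at every level.

Let $e_1,e_2,e_3$ be unit vectors in $\R^2$ with sum zero, and let $\tri$ be the equilateral triangle of side one with vertices $e_i/\sqrt3$. For $0<s\le\frac12$ put
\[
S_i(x)=sx+(1-s)\frac{e_i}{\sqrt3},
\]
and let $P_s$ be the probability measure with $P_s=\frac13\sum_{i=1}^3P_s\circ S_i^{-1}$. Its support is a \emph{stretched Sierpi\'nski triangle} if $s<\frac12$ and the classical \emph{Sierpi\'nski gasket} if $s=\frac12$. Its variance and quantization dimension are
\[
V=\frac{1-s}{3(1+s)},\qquad D=\frac{\log 3}{\log(1/s)}.
\]

\subsection{Delineation}
We prove that for every $0<s\le\frac12$ the centroids of the triangles of level $k$ form the unique optimal set of $3^k$-means for $P_s$, and that
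\[
V_n(P_s)\ge V\,n^{-2/D}\qquad\text{for all }n\ge1,
\]
with equality if and only if $n$ is a power of $3$. The lower quantization coefficient is therefore $V$, and we show that the upper one is at least $1.09\,V$. The gasket is treated in Theorem~\ref{Th1}, and the other ratios are deduced from it in Theorem~\ref{Th2}.

Section~5 concerns the gasket only. Proposition~\ref{nosplit} shows that splitting one Voronoi region never gives an optimal set of $(3^k+1)$-means when $k\ge1$. Theorem~\ref{Th3} shows that an optimal set of $n$-means nevertheless has only $O(|n-3^k|)$ defects, and that away from them it approaches the centroids doubly exponentially fast. We do not determine $V_n$ when $n$ is not a power of $3$.

\subsection{Significance of the work}
To our knowledge, these are the first exact optimal quantizers at all scales, and the first exact lower quantization coefficient, for a connected self-similar set of non-integer dimension. The lower coefficient is the counterpart in quantization of the Hausdorff measure of a set \cite{KZ}.

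We replace separation by duality. The dual bound in Lemma~\ref{dual} is classical in facility location \cite{CFN}, and it was used in \cite{NW,ABC} to certify clusterings of points drawn from disjoint balls. What is new here is the construction of certificates that remain exact when the clusters touch, and the reduction of their verification, for all levels at once, to a finite computation that can be done by hand.

\section{Basic definitions and lemmas}

Let $I=\{1,2,3\}$. For a word $\omega=\omega_1\cdots\omega_k\in I^k$, $k\ge0$, put
\[
S_\omega=S_{\omega_1}\circ\cdots\circ S_{\omega_k},\qquad \tri_\omega=S_\omega(\tri),\qquad a(\omega)=S_\omega(0).
\]
The $\tri_\omega$ are the \emph{triangles of level $k$}, and $\A_k:=\{a(\omega):\omega\in I^k\}$ is the set of their centroids. We write $d(x,\alpha)=\min_{a\in\alpha}\|x-a\|$ and $t_+=\max(t,0)$. The symbol $\E$ denotes expectation with respect to independent uniformly distributed letters $\omega_1,\omega_2,\ldots\in I$.

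In this section and the next, $s=\frac12$ and $P=P_{1/2}$, so that $V=\frac19$ and $D=\log_23$. Every equilateral triangle carries a similar copy of $P$, which we call its \emph{gasket measure}. If the vertices are $v_1,v_2,v_3$, it is the law of $\sum_j2^{-j}v_{\omega_j}$, and its variance is one third of the squared circumradius. For $y\in\R^3$ define
\[
\Phi(y):=\E\Big(\sum_{j\ge1}2^{-j}y_{\omega_j}\Big)_+ .
\]
If an affine function takes the values $y_1,y_2,y_3$ at the vertices, then $\Phi(y)$ is the integral of its positive part with respect to the gasket measure. Write $\bar y=\frac13(y_1+y_2+y_3)$ and $\mathbf 1=(1,1,1)$.

\begin{lemma}\label{phi}
The function $\Phi$ is symmetric, convex, positively homogeneous and nondecreasing in each variable. It vanishes when all $y_i\le0$, and
\begin{equation}\label{rec}
\Phi(y)=\bar y+\Phi(-y),\qquad 6\,\Phi(y)=\sum_{i=1}^3\Phi(y+y_i\mathbf 1).
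\end{equation}
Moreover, if $0\le x\le g\le g'$, then
\begin{equation}\label{quarter}
\Phi(x,x-g,x-g')\le\tfrac14\,\Phi(2x,2x-g,2x-g').
\end{equation}
\end{lemma}

\begin{proof}
The first assertions are clear. The identities \eqref{rec} follow from $t_+=t+(-t)_+$ and from conditioning on $\omega_1$. For $y=(x,x-g,x-g')$ we have $y_2,y_3\le0$. Hence $6\Phi(y)\le\Phi(y+x\mathbf 1)+2\Phi(y)$, which is \eqref{quarter}.
\end{proof}

The case of \eqref{rec} in which the $y_i$ form an arithmetic progression also appears in \cite{LZZX}, in a study of geodesic medians of the gasket.

\begin{note}\label{values}
The recursion in \eqref{rec} preserves the differences $y_i-y_j$, and only finitely many integer triples with given differences have entries of both signs. So at an integer triple, $\Phi$ is computed exactly from a small linear system. For example, $x=\Phi(4,-2,-5)$, $x'=\Phi(2,-1,-7)$ and $x''=\Phi(5,-1,-4)=\Phi(4,1,-5)$ satisfy
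\[
6x=3+\frac{x'}6+\frac x6,\qquad 6x'=x''+\frac{x'}6,\qquad 6x''=5+x+\frac x{36},
\]
whence $x=\frac{22860}{44063}<0.519$. In the same way,
\begin{align*}
\Phi(1,-1,-1)&=\tfrac19, & \Phi(1,-2,-2)&=\tfrac1{17}, & \Phi(2,-1,-1)&=\tfrac6{17},\\
\Phi(3,0,-6)&=\tfrac{13}{29}, & \Phi(3,-3,-6)&=\tfrac7{29}, & \Phi(2,-4,-10)&=\tfrac2{29},\\
\Phi(3,0,-9)&=\tfrac{13}{35}, & \Phi(3,-3,-9)&=\tfrac15, & \Phi(3,-6,-9)&=\tfrac17,\\
\Phi(3,3,-9)&=\tfrac89, & \Phi(1,-11,-11)&=\tfrac1{153}, & \Phi(2,-1,-7)&<0.16,\\
\Phi(5,-4,-4)&<0.68, & \Phi(2,2,-7)&<0.56, & \Phi(7,-5,-5)&<1.02,\\
\Phi(2,-7,-10)&<0.05, & \Phi(4,-5,-8)&<0.30, & \Phi(5,-4,-7)&<0.53,\\
\Phi(5,-1,-10)&<0.64, & \Phi(5,-4,-10)&<0.45, & \Phi(4,-2,-11)&<0.36,\\
\Phi(6,-3,-9)&<0.72, & \Phi(4,1,-8)&<0.76, & \Phi(4,1,-20)&<0.50.
\end{align*}
Every numerical bound on $\Phi$ used below follows from these values by monotonicity, homogeneity, convexity and the first identity in \eqref{rec}.
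\end{note}

\begin{lemma}\label{dual}
Let $\mu$ be a finite measure with compact support, let $f$ be bounded and measurable, and put
\[
H(a):=\int\big(f(x)-\|x-a\|^2\big)_+\,d\mu(x).
\]
Then every finite nonempty set $\alpha$ satisfies $\int d(x,\alpha)^2\,d\mu\ge\int f\,d\mu-\sum_{a\in\alpha}H(a)$.
\end{lemma}

\begin{proof}
Integrate the inequality $f(x)-d(x,\alpha)^2\le\sum_{a\in\alpha}(f(x)-\|x-a\|^2)_+$.
\end{proof}

\begin{note}\label{setup}
We now choose coordinates in which the relevant squared distances are integers. Put $[p,q]:=pe_1-qe_3$, so that
\[
\|[p,q]\|^2=p^2+pq+q^2,\qquad e_1=[1,0],\quad e_2=[-1,1],\quad e_3=[0,-1].
\]
Let $T$ be the triangle with corners $4e_1,4e_2,4e_3$, and let $\Lambda$ be the lattice generated by the vectors $4(e_i-e_j)$. These six vectors, for $i\ne j$, have length $\sqrt{48}$. All other nonzero vectors of $\Lambda$ have length at least $12$. Two points $z,z'\in\Lambda$ at distance $\sqrt{48}$ are called \emph{adjacent}; then $z+T$ and $z'+T$ share a corner. The triangle $z+T$ lies in the Voronoi hexagon of $z$ in $\Lambda$ and meets its boundary only at the three corners.

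Two steps of the gasket construction divide $z+T$ into nine \emph{small triangles} $\sigma$, with centres $c_\sigma=z+2e_i+e_j$ and vertices $c_\sigma+e_1$, $c_\sigma+e_2$, $c_\sigma+e_3$. We call $\sigma$ \emph{outer} if $i=j$ and \emph{inner} otherwise. For $z=0$ the centres are
\begin{equation}\label{centres}
\text{outer: }[3,0],\ [-3,3],\ [0,-3];\qquad \text{inner: }\pm[1,1],\ \pm[2,-1],\ \pm[-1,2].
\end{equation}
The corners of $z+T$ belong to outer triangles only. All other vertices of its small triangles lie within $\sqrt7$ of $z$. We give each small triangle its gasket measure $\mu_\sigma$, of mass one.

Fix $k\ge0$. After a dilation by $2^k\sqrt{48}$ and a translation, the triangles of level $k$ become the triangles $z+T$, $z\in Z$, where $Z\subset\Lambda$ is the image of $\A_k$. \emph{No three of them share a corner.} Let $\mu$ be the sum of the measures $\mu_\sigma$ over their $9\cdot3^k$ small triangles. If $\alpha'$ is the image of a finite set $\alpha$, then
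\begin{equation}\label{scale}
\int d(x,\alpha')^2\,d\mu=432\cdot12^k\,V(P;\alpha).
\end{equation}
In particular $\int d(x,Z)^2\,d\mu=48\cdot3^k$ and $V(P;\A_k)=\frac19\,4^{-k}$.
\end{note}

\section{Optimal sets of $3^k$-means for the Sierpi\'nski gasket}

Given two numbers $r,r'$, put $r_\sigma=r$ for outer and $r_\sigma=r'$ for inner small triangles. We apply Lemma~\ref{dual} to the measure $\mu$ of Note~\ref{setup} and the function
\[
f(x):=\|x-c_\sigma\|^2+r_\sigma\qquad(x\in\sigma),
\]
which is well defined outside a finite set. Since $\mu_\sigma$ has variance $\frac13$,
\begin{equation}\label{intf}
\int f\,d\mu=3^k(3+3r+6r').
\end{equation}
On $\sigma$ the function $f(x)-\|x-a\|^2$ is affine, with value $1+r_\sigma-\|v-a\|^2$ at a vertex $v$. For $a\in\R^2$ and $\tau\in\R$, define the triple
\[
y_\sigma(a,\tau):=\big(1+r_\sigma-\|v\|^2+2\langle v,a\rangle-\tau\big)_{v\text{ a vertex of }\sigma}.
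\]
Then the \emph{contribution} of $\sigma$ to $H(a)$ is $\Phi(y_\sigma(a,\|a\|^2))$. Finally, put
\[
G(a,\tau):=\sum_\sigma\Phi\big(y_\sigma(a,\tau)\big),\qquad \Omega:=\{[p,q]:p,q\ge0,\ p+q\le4\},
\]
where the sum runs over the $27$ small triangles of $T$, $[4,4]+T$ and $[-4,8]+T$. The function $G$ is jointly convex and nonincreasing in $\tau$.

The first proposition removes the dependence on $k$.

\begin{prop}\label{reduce}
Let $r\le15$ and $r'\le17$. For every $a\in\R^2$ there is $a'\in\Omega$ with $\|a'\|=d(a,\Lambda)$ and $H(a)\le G(a',\|a'\|^2)$.
\end{prop}

\begin{proof}
The reflections in the sides of the equilateral triangle $\Omega$ preserve $\Lambda$ and permute the triangles $z+T$, $z\in\Lambda$, together with their measures and the function $f$. The images of $\Omega$ under the group they generate cover the plane, and $0$ is a nearest point of $\Lambda$ to every point of $\Omega$. So we may assume that $a\in\Omega$, with $Z$ any finite subset of $\Lambda$ such that no three of its triangles share a corner. Let $F_z$ denote the total contribution of the small triangles of $z+T$. Then $H(a)=\sum_{z\in Z}F_z$.

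A small triangle of $z+T$ contributes only if it contains a corner of $z+T$ at distance less than $4$ from $a$, or has another vertex at distance less than $\sqrt{18}$ from $a$. Since $\|a\|\le4$, it follows that $F_z=0$ when $\|z\|\ge12$.

Let $z$ be one of $[4,-8]$, $[-4,-4]$, $[-8,4]$. Then $\langle a,z\rangle\le0$, so the vertices other than corners are at distance at least $\sqrt{48}-\sqrt7>\sqrt{18}$ from $a$. The corners are $[0,-4]$, which has nonpositive inner product with $a$, the point $[-4,4]$, and points of length at least $8$. Only $[-4,4]$ can be at distance less than $4$ from $a$. Hence $F_{[4,-8]}=F_{[-4,-4]}=0$, and $F_{[-8,4]}$ comes from the single small triangle centred at $[-5,4]$.

We next use a reflection principle. The reflection in the perpendicular bisector of adjacent points $z,z'$ exchanges $z+T$ and $z'+T$, and each triangle lies on the side of its own centre. Thus, if $\|a-z\|\le\|a-z'\|$, every small triangle of $z'+T$ contributes at most as much as its mirror image in $z+T$. For $a\in\Omega$ we have
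\[
\|a\|\le\|a-[4,4]\|\le\|a-[8,-4]\|,\qquad \|a\|\le\|a-[-4,8]\|\le\|a-[-8,4]\|.
\]

\emph{Case 1: $0\in Z$.} The triangles centred at $0$, $[4,4]$, $[8,-4]$ share a corner, and so do those centred at $0$, $[-4,8]$, $[-8,4]$. So $Z$ contains at most one of $[4,4]$, $[8,-4]$ and at most one of $[-4,8]$, $[-8,4]$. By reflection,
\[
H(a)\le F_0+F_{[4,4]}+F_{[-4,8]}=G(a,\|a\|^2).
\]

\emph{Case 2: $0\notin Z$.} It suffices to show that $F_{[8,-4]}+F_{[-8,4]}\le F_0$. The mirror image in $T$ of the small triangle centred at $[-5,4]$ is the one centred at $[-3,3]$. The mirror image of the latter in $[8,-4]+T$ is centred at $[11,-4]$. It contributes nothing, because it is outer and its vertices are at distance at least $\sqrt{93}-5>4$ from $a$. The other eight small triangles of $[8,-4]+T$ are dominated by the other eight of $T$. This proves the inequality.
\end{proof}

\begin{prop}\label{cert}
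For all $a\in\Omega$:
\begin{itemize}
\item[$(i)$] if $(r,r')=(15,\frac{23}3)$, then $G(a,\|a\|^2)\le46$;
\item[$(ii)$] if $(r,r')=(\frac{26}3,\frac{17}3)$, then $G(a,\|a\|^2)\le21.3$;
\item[$(iii)$] if $(r,r')=(15,\frac{50}3)$, then $G(a,\|a\|^2)\le100$.
\end{itemize}
In $(i)$ and $(iii)$ the inequality is strict for $a\ne0$.
\end{prop}

\begin{proof}
\emph{Step 1: reduction to integer points.} The fifteen points of $\Omega$ with integer coordinates divide it into equilateral triangles of side one. If $a=\sum\theta_ja_j$ is a convex combination of the vertices of one of them, then
\[
\sum_j\theta_j\|a_j\|^2-\|a\|^2=\sum_{i<j}\theta_i\theta_j\le\tfrac13.
\]
By convexity and monotonicity of $G$,
\begin{equation}\label{interp}
G(a,\|a\|^2)\le\sum_j\theta_j\,G\big(a_j,\|a_j\|^2-\tfrac13\big).
\end{equation}

\emph{Step 2: the values at integer points.} Let $a$ be an integer point. The term of $\sigma$ in $G(a,\|a\|^2-\frac13)$ is
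\begin{equation}\label{term}
\Phi(R+1-d_1,\,R+1-d_2,\,R+1-d_3),\qquad R:=r_\sigma+\tfrac13,
\end{equation}
where the $d_i$ are the squared distances from $a$ to the vertices of $\sigma$. Put $N=\|a-c_\sigma\|^2$. Up to a symmetry of $\sigma$ we have $a-c_\sigma=[p,q]$ with integers $p,q\ge0$, and then
\[
(d_1,d_2,d_3)=(N+1-2p-q,\ N+1+p-q,\ N+1+p+2q).
\]
Table~\ref{tab1} lists all cases with $N\le25$, with bounds for \eqref{term} taken from Note~\ref{values}. In all other cases $N\ge27$, so the integers $d_i\ge(\sqrt{27}-1)^2$ are at least $18$, and \eqref{term} vanishes.

\begin{table}[ht]
\small\renewcommand{\arraystretch}{1.1}
\begin{tabular}{|c|l|c|c|c|c|c|}
\hline
$N$ & $(d_1,d_2,d_3)$ & $R=6$ & $R=8$ & $R=9$ & $R=46/3$ & $R=17$\\ \hline
0 & $(1,1,1)$ & 6 & 8 & 9 & $46/3$ & 17\\
1 & $(0,3,3)$, $(1,1,4)$ & 5 & 7 & 8 & $43/3$ & 16\\
3 & $(1,4,7)$ & 3 & 5 & 6 & $37/3$ & 14\\
4 & $(1,7,7)$, $(3,3,9)$ & 2.12 & 4 & 5 & $34/3$ & 13\\
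7 & $(3,9,12)$, $(4,7,13)$ & 0.52 & 1.52 & 2.25 & $25/3$ & 10\\
9 & $(4,13,13)$, $(7,7,16)$ & 0.18 & 0.68 & 1.06 & $19/3$ & 8\\
12 & $(7,13,19)$ & 0 & 0.07 & 0.2 & 3.6 & 5.1\\
13 & $(7,16,19)$, $(9,12,21)$ & 0 & 0.06 & 0.15 & 2.8 & 4.2\\
16 & $(9,21,21)$, $(13,13,25)$ & 0 & 0 & 0.01 & 1.2 & 2.1\\
19 & $(12,21,27)$, $(13,19,28)$ & 0 & 0 & 0 & 0.4 & 0.8\\
21 & $(13,25,28)$, $(16,19,31)$ & 0 & 0 & 0 & 0.2 & 0.4\\
25 & $(16,31,31)$, $(21,21,36)$ & 0 & 0 & 0 & 0.1 & 0.1\\ \hline
\end{tabular}
\medskip
\caption{Upper bounds for \eqref{term}.}\label{tab1}
\end{table}

The $27$ centres are the points \eqref{centres} and their translates by $[4,4]$ and $[-4,8]$. For each integer point $a\in\Omega$, Table~\ref{tab2} lists the values $N\le25$ that occur and adds up the corresponding entries of Table~\ref{tab1}. The outer and inner values of $R$ are $(\frac{46}3,8)$ in case $(i)$, $(9,6)$ in case $(ii)$ and $(\frac{46}3,17)$ in case $(iii)$. For example, the entry for $a=[2,0]$ in case $(ii)$ is $(8+2.25)+(2\cdot5+2\cdot0.52)=21.29$.

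\begin{table}[ht]
\small\renewcommand{\arraystretch}{1.1}
\begin{tabular}{|c|l|l|c|c|c|}
\hline
$a$ & $N$, outer & $N$, inner & $(i)$ & $(ii)$ & $(iii)$\\ \hline
$[0,0]$ & $9_3,21_2$ & $3_6$ & not used & 21.18 & not used\\
$[1,0]$ & $4,13_3,25$ & $1_2,4_2,7_2,19$ & 44.88 & 20.73 & 98.64\\
$[0,1]$ & $7_2,16_3$ & $1_2,4_2,7_2,19_2$ & 45.31 & 19.81 & 99.87\\
$[2,0]$ & $1,7,19_2$ & $1_2,7_2,13_3,19,25$ & 40.69 & 21.29 & 88.97\\
$[1,1]$ & $3,9,12,21_2$ & $0,3_2,9_2,12_2,21_3$ & 42.17 & 19.62 & 95.07\\
$[0,2]$ & $7_2,13_2,25$ & $1_2,7_2,13_4,19_2,25_2$ & 39.65 & 15.84 & 92.97\\
$[3,0]$ & $0,3$ & $3_2,9,12_3,21_3$ & 38.56 & 21.18 & 80.17\\
$[2,1]$ & $1,4,19$ & $1,4,7_2,13_2,16_2,19,25$ & 40.23 & 21.16 & 88.57\\
$[1,2]$ & $4,7,13,19,25$ & $1,4,7_2,13_2,16_3,19_2$ & 37.13 & 15.56 & 88.27\\
$[0,3]$ & $9_2,12_2,21_2$ & $3_2,9_2,12_4,21_4$ & 31.91 & 8.88 & 86.27\\
$[4,0]$ & $1_2$ & $7_4,19_4$ & 34.75 & 18.08 & 71.87\\
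$[3,1]$ & $1_2$ & $4_2,7_2,13_2,19_2,25_2$ & 39.83 & 21.28 & 84.87\\
$[2,2]$ & $3_2,21_2$ & $3_2,9_4,21_6$ & 37.79 & 18.72 & 87.47\\
$[1,3]$ & $7_2,16_2,19_2$ & $4_2,7_2,13_4,19_2,25_2$ & 31.15 & 9.80 & 84.47\\
$[0,4]$ & $13_6$ & $7_6,19_6$ & 25.92 & 4.02 & 81.60\\ \hline
\end{tabular}
\medskip
\caption{Upper bounds for $G(a,\|a\|^2-\frac13)$. Subscripts are multiplicities.}\label{tab2}
\end{table}

Together with \eqref{interp}, the table proves $(ii)$. It also proves $(i)$ and $(iii)$, with strict inequality, at all $[p,q]\in\Omega$ with $p+q\ge1$.

\emph{Step 3: two sequences approaching the origin.} From now on $r=15$ and $r'\in\{\frac{23}3,\frac{50}3\}$, so the required bound is $6r'$. We claim that
\begin{equation}\label{rays}
G\big(\lambda b,\tfrac23\lambda^2\big)<6r'\qquad\text{for }b\in\{[1,0],[0,1]\},\quad \lambda=2^{-j},\quad j\ge0.
\end{equation}
The case $j=0$ is in Table~\ref{tab2}. Let $j\ge1$, and put $\tau=\frac23\lambda^2\le\frac\lambda3$ and $y_\sigma=y_\sigma(\lambda b,\tau)$. The nine centres \eqref{centres} sum to zero, and their squared lengths sum to $45$. Hence $\sum_{\sigma\subset T}\bar y_\sigma=6r'-9\tau$, and \eqref{rec} gives
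\begin{equation}\label{local}
G(\lambda b,\tau)=6r'-6\lambda^2+\sum_{\sigma\subset T}\Phi(-y_\sigma)+\sum_{\sigma\not\subset T}\Phi(y_\sigma).
\end{equation}
We bound the first sum by taking $r'=\frac{23}3$ and the second by taking $r'=\frac{50}3$.

Table~\ref{tab3} lists every triple in these sums that can have a positive entry. Indeed, in the first sum a positive entry requires a vertex $v$ with $2\langle v,b\rangle\le-4$ that is either a corner of $T$ or a vertex of an inner triangle with $\|v\|^2=7$. In the second sum the entry at $v$ is at most $\frac{53}3-\|v\|^2+\|v\|$, which is negative when $\|v\|^2\ge28$. This leaves the vertices $[4,0]$, $[3,2]$, $[-4,4]$, $[-3,5]$, and the last two give negative entries when $b=[1,0]$.

\begin{table}[ht]
\footnotesize\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|l|l|c|c|}
\hline
$b$ & $c_\sigma$ & $-y_\sigma$ if $\sigma\subset T$, and $y_\sigma$ otherwise & $(L,g,g')$ & bound\\ \hline
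$[1,0]$ & $[-3,3],\,[0,-3]$ & $(4\lambda,\ 4\lambda-9,\ \lambda-9)+\tau\mathbf 1$ & $(\frac{13}6,9,9)$ & 0.13\\
 & $[-2,1],\,[-1,-1]$ & $(4\lambda-\frac53,\ 4\lambda-\frac{14}3,\ \lambda-\frac{23}3)+\tau\mathbf 1$ & $(\frac12,3,3)$ & 0.03\\
 & $[4,1]$ & $(8\lambda,\ 8\lambda-3,\ 11\lambda-15)-\tau\mathbf 1$ & $(4,3,12)$ & 0.76\\
 & $[3,3]$ & $(8\lambda-\frac43,\ 8\lambda-\frac{31}3,\ 11\lambda-\frac{58}3)-\tau\mathbf 1$ & $(\frac83,9,9)$ & 0.16\\ \hline
$[0,1]$ & $[0,-3]$ & $(8\lambda,\ 5\lambda-9,\ 5\lambda-9)+\tau\mathbf 1$ & $(\frac{25}6,9,9)$ & 0.47\\
 & $[1,-2],\,[-1,-1]$ & $(5\lambda-\frac53,\ 2\lambda-\frac{14}3,\ 2\lambda-\frac{23}3)+\tau\mathbf 1$ & $(1,3,3)$ & 0.06\\
 & $[4,1],\,[-4,5]$ & $(4\lambda,\ 7\lambda-3,\ 7\lambda-15)-\tau\mathbf 1$ & $(2,\frac32,12)$ & 0.25\\
 & $[3,3],\,[-3,6]$ & $(7\lambda-\frac43,\ 10\lambda-\frac{31}3,\ 10\lambda-\frac{58}3)-\tau\mathbf 1$ & $(\frac{13}6,7,7)$ & 0.13\\ \hline
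\end{tabular}
\medskip
\caption{The terms of \eqref{local}. The last column bounds $\Phi(L,L-g,L-g')$.}\label{tab3}
\end{table}

In each row, for $\lambda\le\frac12$, the first entry of the triple is at most $2\lambda L$, and it exceeds the other two by at least $g$ and $g'$ respectively. Also $L/2\le g\le g'$. Applying \eqref{quarter} $j-1$ times shows that the term is at most
\[
\Phi(2\lambda L,\,2\lambda L-g,\,2\lambda L-g')\le4\lambda^2\,\Phi(L,L-g,L-g').
\]
The last column comes from Note~\ref{values}. In particular, $\Phi(L,L-g,L-g')$ is at most $L/9$ if $g\ge2L$, and at most $L/17$ if $g\ge3L$. Counted with multiplicity, the bounds add up to $1.24$ for $b=[1,0]$ and to $1.35$ for $b=[0,1]$. So the two sums in \eqref{local} total at most $5.4\lambda^2<6\lambda^2$. This proves \eqref{rays}.

\emph{Step 4: the remaining points.} Let $a=[p,q]\in\Omega$ with $0<t:=p+q\le1$, and choose $\lambda=2^{-j}\le1$ with $\lambda/2\le t\le\lambda$. Then $a$ is a convex combination of the four points $\lambda b$ and $\frac\lambda2b$, $b\in\{[1,0],[0,1]\}$. The same combination of their values of $\tau$ in \eqref{rays} equals $\lambda t-\frac13\lambda^2$, and
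\[
\lambda t-\tfrac13\lambda^2\le\tfrac34t^2\le\|a\|^2 .
\]
Convexity and monotonicity of $G$ give $G(a,\|a\|^2)<6r'$. The bound at $a=0$ follows by continuity.
\end{proof}

Put $\gamma=\log4/\log3$ and
\[
h(\nu):=\tfrac1{48}\max\big\{94-46\nu,\ \ 63-21.3\,\nu,\ \ 37-\tfrac{25}3\nu\big\}\qquad(1\le\nu\le3).
\]
This function decreases from $h(1)=1$ to $h(3)=\frac14$.

\begin{lemma}\label{lines}
We have $\nu^\gamma h(\nu)>1$ for $1<\nu<3$, and $(\frac53)^\gamma h(\frac53)>1.09$.
\end{lemma}

\begin{proof}
The convex function $48\nu^{-\gamma}$ equals $48$ at $\nu=1$ and $12$ at $\nu=3$. Since $\gamma>\frac54$, it is less than $36.32$ at $\nu=\frac54$ and less than $20.19$ at $\nu=2$. The first affine function in the definition of $h$ takes the values $48$ and $36.5$ at the ends of $[1,\frac54]$. The second takes the values $36.375$ and $20.4$ at the ends of $[\frac54,2]$. The third takes the values $\frac{61}3$ and $12$ at the ends of $[2,3]$. The first assertion follows by convexity. For the second, $h(\frac53)=\frac{55}{96}$ and $(\frac53)^\gamma>1.903$.
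\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{Th1}
Let $P=P_{1/2}$ be the uniform measure on the equilateral Sierpi\'nski gasket of side one, and write $V_n=V_n(P)$.
\begin{itemize}
\item[$(i)$] For every $k\ge0$, the set $\A_k$ is the unique optimal set of $3^k$-means, and $V_{3^k}=\frac19\,4^{-k}$.
\item[$(ii)$] If $3^k\le n\le3^{k+1}$, then $V_n\ge\frac19\,4^{-k}\,h(n/3^k)$. In particular $V_n\ge\frac19\,n^{-\gamma}$ for all $n$, with equality if and only if $n$ is a power of $3$.
\item[$(iii)$] We have $\liminf_n n^\gamma V_n=\frac19$ and $\limsup_n n^\gamma V_n>\frac{1.09}9$. Hence the quantization coefficient does not exist.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k\ge0$ and $n\ge1$ be arbitrary, and put $\nu=n/3^k$. Combine Lemma~\ref{dual} with Propositions~\ref{reduce} and \ref{cert}. By \eqref{scale} and \eqref{intf},
\begin{equation}\label{three}
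432\cdot4^k\,V_n\ge\max\{94-46\nu,\ \ 63-21.3\,\nu,\ \ 148-100\nu\}.
\end{equation}
At $\nu=1$ the right side is $48$, so $\A_k$ is optimal.

For uniqueness, take $(r,r')=(15,\frac{23}3)$, and let $\alpha$ be an optimal set of $3^k$-means in the coordinates of Note~\ref{setup}. Lemma~\ref{dual} gives $\sum_{a\in\alpha}H(a)\ge46\cdot3^k$, so $H(a)=46$ for every $a\in\alpha$. By the strict inequality in Proposition~\ref{cert}, $\alpha\subset\Lambda$. If $a,z\in\Lambda$ are distinct, then the corners of $z+T$ are at distance at least $4$ from $a$, and the other vertices are at distance at least $\sqrt{48}-\sqrt7$. Therefore
\begin{equation}\label{vanish}
z+T\text{ contributes nothing to }H(a)\text{ when }a\in\Lambda\setminus\{z\}.
\end{equation}
Thus $H=0$ on $\Lambda\setminus Z$, and so $\alpha=Z$. This proves $(i)$.

The third bound in \eqref{three}, with $k+1$ in place of $k$, reads $432\cdot4^kV_n\ge37-\frac{25}3\nu$. With the first two bounds it gives $9\cdot4^kV_n\ge h(\nu)$ for $1\le\nu\le3$, that is, $9n^\gamma V_n\ge\nu^\gamma h(\nu)$. Now $(ii)$ and $(iii)$ follow from Lemma~\ref{lines}, using $n=5\cdot3^{k-1}$ for the upper limit.
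\end{proof}

\section{Optimal sets of $3^k$-means for the stretched triangles}

We deduce the stretched case from the classical one, and we allow the ratio to change from level to level. Call a sequence $t=(t_j)_{j\ge1}$ \emph{admissible} if $0<t_{j+1}\le t_j/2$ for all $j$. Let $Q_t$ be the law of
\[
X_t(\omega):=\sum_{j\ge1}t_je_{\omega_j},\qquad\omega\in I^{\mathbb N}.
\]
Then $\E\|X_t\|^2=\sum_jt_j^2$, and $Q_t=P_s$ when $t_j=(1-s)s^{j-1}/\sqrt3$.

For a finite measurable partition $\Pi$ of $I^{\mathbb N}$, with null sets discarded, put
\begin{equation}\label{pair}
W_t(\Pi):=\E\|X_t-\E(X_t\mid\Pi)\|^2=\sum_{A\in\Pi}\frac1{2\mathbb P(A)}\iint_{A\times A}\|X_t(\omega)-X_t(\omega')\|^2\,d\mathbb P\,d\mathbb P.
\end{equation}
As is well known, $V_n(Q_t)$ is the minimum of $W_t(\Pi)$ over partitions into at most $n$ sets. Indeed, the conditional means of a partition have distortion error at most $W_t(\Pi)$, and a Voronoi partition of a set $\alpha$ pulls back to a partition with $W_t(\Pi)\le V(Q_t;\alpha)$.

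\begin{prop}\label{compare}
Let $t$ be admissible, let $m\ge1$, and put $u_j=2^{m-j}t_m$, so that $Q_u$ is a similar copy of $P_{1/2}$. Then for every $n$,
\begin{equation}\label{comp}
V_n(Q_t)-\sum_{j>m}t_j^2\ \ge\ V_n(Q_u)-\sum_{j>m}u_j^2 .
\end{equation}
Moreover, $\{\sum_{j\le m}t_je_{\omega_j}:\omega\in I^m\}$ is the unique optimal set of $3^m$-means for $Q_t$, and $V_{3^m}(Q_t)=\sum_{j>m}t_j^2$.
\end{prop}

\begin{proof}
We pass through the admissible sequence $w=(t_1,\dots,t_m,u_{m+1},u_{m+2},\dots)$.

\emph{From $t$ to $w$.} For a finite set $\alpha$, the function $\varphi(x)=d(x,\alpha)^2-\|x\|^2$ is a minimum of affine functions, hence concave. Thus $\E\varphi(X_t)$ is concave in each variable $t_j$. By Jensen's inequality it is largest at $t_j=0$, so it is nonincreasing for $t_j\ge0$. Since $t_j\le u_j$ for $j>m$, we may raise these coordinates one at a time and pass to the limit. This gives
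\begin{equation}\label{tail}
V(Q_t;\alpha)-\sum_{j>m}t_j^2\ \ge\ V(Q_w;\alpha)-\sum_{j>m}u_j^2 .
\end{equation}

\emph{From $w$ to $u$.} Let $v$ be any admissible sequence. We claim that multiplying $v_1,\dots,v_i$ by a common factor $\theta\ge1$ decreases no distance $\|X_v(\omega)-X_v(\omega')\|$. Write the difference as $U+U'$, where $U$ collects the terms with $j\le i$. Each vector $e_{\omega_j}-e_{\omega'_j}$ has length $0$ or $\sqrt3$, so $\|U'\|\le\sqrt3\,v_i$. If $U\ne0$ and $l\le i$ is the first index at which $\omega$ and $\omega'$ differ, then
\[
\|U\|\ge\sqrt3\Big(v_l-\sum_{l<j\le i}v_j\Big)\ge\sqrt3\,v_i\ge\|U'\|.
\]
Hence $\langle U,U+U'\rangle\ge0$ and $\|\theta U+U'\|\ge\|U+U'\|$, as claimed.

The sequence $w$ is obtained from $u$ by such operations, with $\theta=t_i/(2t_{i+1})$ for $i=1,\dots,m-1$. Each operation preserves admissibility. By \eqref{pair}, $W_w(\Pi)\ge W_u(\Pi)$ for every $\Pi$. So $V_n(Q_w)\ge V_n(Q_u)$, and \eqref{tail} gives \eqref{comp}.

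\emph{The case $n=3^m$.} By Theorem~\ref{Th1}$(i)$, the right side of \eqref{comp} is zero. The stated set has distortion error at most $\sum_{j>m}t_j^2$, so it is optimal.

Let $\alpha$ be any optimal set for $Q_t$, and let $\Pi$ be the pull-back under $X_w$ of a Voronoi partition of $\alpha$. By \eqref{tail},
\[
V_{3^m}(Q_u)\le W_u(\Pi)\le W_w(\Pi)\le V(Q_w;\alpha)\le\sum_{j>m}u_j^2=V_{3^m}(Q_u).
\]
So equality holds throughout. The conditional means of $X_u$ on $\Pi$ therefore form an optimal set for $Q_u$, which must be the set of centroids of level $m$, and $\E(X_u\mid\Pi)$ is almost surely a centroid nearest to $X_u$. Almost surely the only nearest centroid is the one indexed by $\omega_1\cdots\omega_m$. Thus $\Pi$ is, up to null sets, the partition by the first $m$ letters. Finally, $W_w(\Pi)=V(Q_w;\alpha)$ shows that $\alpha$ consists of the conditional means of $X_w$. These are the stated points.
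\end{proof}

\begin{theorem}\label{Th2}
Let $0<s\le\frac12$, $V=\frac{1-s}{3(1+s)}$ and $D=\frac{\log3}{\log(1/s)}$. For every $k\ge0$, the set $\A_k$ is the unique optimal set of $3^k$-means for $P_s$. For every $n\ge1$,
\[
V_n(P_s)\ge V\,n^{-2/D},
\]
with equality if and only if $n$ is a power of $3$. The lower quantization coefficient of $P_s$ equals $V$, and the upper quantization coefficient exceeds $1.09\,V$.
\end{theorem}

\begin{proof}
Take $t_j=(1-s)s^{j-1}/\sqrt3$, so that $\sum_{j>k}t_j^2=Vs^{2k}$. Proposition~\ref{compare} gives the first assertion and the equality at $n=3^k$, the case $k=0$ being trivial.

Let $\nu=n/3^k\in[1,3]$, and define $\ell\in[0,1]$ by $h(\nu)=\ell+\frac14(1-\ell)$. Apply \eqref{comp} with $m=k+1$. Theorem~\ref{Th1}$(ii)$ gives $V_n(Q_u)\ge\frac43t_{k+1}^2h(\nu)$, while $\sum_{j>k+1}u_j^2=\frac13t_{k+1}^2$. Therefore
\[
V_n(P_s)\ge\ell\,t_{k+1}^2+\sum_{j>k+1}t_j^2=Vs^{2k}\big(\ell+(1-\ell)s^2\big).
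\]
Write $s^2=4^{-\theta}$ with $\theta\ge1$, so that $2/D=\theta\gamma$. By convexity of $x\mapsto x^\theta$, we have $\ell+(1-\ell)s^2\ge h(\nu)^\theta$. Hence
\[
n^{2/D}V_n(P_s)\ge V\big(\nu^\gamma h(\nu)\big)^\theta,
\]
and Lemma~\ref{lines} completes the proof.
\end{proof}

\section{Some results and observations}

We return to the gasket, with $P=P_{1/2}$ and $D=\log_23$, and consider values of $n$ near $3^k$. We first observe that an induction formula of the kind proposed in \cite{PR} cannot hold here.

\begin{prop}\label{nosplit}
Let $k\ge1$. No optimal set of $(3^k+1)$-means for $P$ has a Voronoi partition obtained, up to null sets, by splitting one Voronoi region of $\A_k$ into two.
\end{prop}

\begin{proof}
Use the coordinates of Note~\ref{setup}, and suppose that $z+T$ is split. By Proposition~\ref{centroid}, the optimal set is $(Z\setminus\{z\})\cup\{a,b\}$, where $a,b\in z+T$ and $z$ lies strictly between $a$ and $b$.

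Every point of $z+T$ other than $z$ is at distance less than $4$ from some corner. The same corner cannot serve both $a$ and $b$, because its distance from $z$ is $4$. At most one corner of $z+T$ is a corner of the whole gasket. So we may assume that $\|v-a\|<4$ for a corner $v$ shared with $z'+T$, where $z'\in Z\setminus\{z\}$. Since $\|v-z'\|=4$, a subset of $z'+T$ of positive measure is closer to $a$ than to $z'$. This is a contradiction.
\end{proof}

The disturbance caused by adding or removing points is nevertheless strongly localized. Make $I^k$ into a connected graph by joining two words whose triangles share a corner.

\begin{theorem}\label{Th3}
There is an absolute constant $C$ with the following property. Let $k\ge0$ and $n\ge1$, and let $\alpha$ be an optimal set of $n$-means for $P=P_{1/2}$. Then there is a set $\B\subset I^k$ with $\card(\B)\le C\,|n-3^k|$ such that
\[
d\big(a(\omega),\alpha\big)\le2^{-k}\cdot2^{-D^m}
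\]
whenever $\omega\in I^k$ is at graph distance at least $m\ge1$ from $\B$.
\end{theorem}

\begin{proof}
Put $j=|n-3^k|$. If $j=0$, take $\B=\emptyset$, and if $j\ge2\cdot3^{k-1}$, take $\B=I^k$. So assume that $0<j<2\cdot3^{k-1}$, which implies $k\ge1$ and $n>3^{k-1}$.

We use the coordinates of Note~\ref{setup} and identify $I^k$ with $Z$. Let $K$ be the support of $\mu$. For $x\in K$ and $0<\rho\le\operatorname{diam}K$, the measure $\mu(B(x,\rho))$ lies between two absolute positive multiples of $\rho^D$.

\emph{Step 1: no point of $K$ is far from $\alpha$.} Let $\rho=\max_{x\in K}d(x,\alpha)$, attained at $x_0$. Then $\rho\le\operatorname{diam}K$. Choose $a\in\alpha$ with $\mu(M(a|\alpha))\le9\cdot3^k/n\le27$. Since $K$ is connected, $M(a|\alpha)$ shares a point of $K$ with another Voronoi region. So another element of $\alpha$ lies within $2\rho$ of $a$, and deleting $a$ increases the error by at most $27(3\rho)^2$. Inserting $x_0$ afterwards decreases it by at least $\frac12\rho^2\mu(B(x_0,\rho/4))$. By optimality $\mu(B(x_0,\rho/4))\le486$. Hence $\rho\le\rho_0$ for an absolute constant $\rho_0$.

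\emph{Step 2: counting defects.} We have $\int d(x,\alpha)^2d\mu\le48\cdot3^k+432j$. For $n>3^k$ this is clear. For $n<3^k$, delete $j$ points of $Z$ while keeping at least one in each triangle of level $k-1$; each deletion costs at most $9\cdot48$.

Take $(r,r')=(15,\frac{23}3)$ and put
\[
J(x):=\sum_{a\in\alpha}\big(f(x)-\|x-a\|^2\big)_+-\max_{a\in\alpha}\big(f(x)-\|x-a\|^2\big)\ge0 .
\]
By \eqref{intf},
\begin{equation}\label{budget}
\sum_{a\in\alpha}\big(46-H(a)\big)+\int J\,d\mu=\int d(x,\alpha)^2d\mu-94\cdot3^k+46n\le478j,
\end{equation}
and every term on the left is nonnegative.

Let $\eta\le\frac12$ be a small positive absolute constant, fixed in Step~3. Call $a\in\alpha$ \emph{stray} if $d(a,Z)>\eta$. Otherwise say that $a$ \emph{occupies} the point of $Z$ within $\eta$ of it.

By Propositions~\ref{reduce} and \ref{cert}$(i)$ and compactness, $46-H(a)\ge c(\eta)>0$ when $d(a,\Lambda)\ge\eta$. By \eqref{vanish} and continuity, $H\le1$ within $\eta$ of $\Lambda\setminus Z$ if $\eta$ is small, uniformly in $Z$. So \eqref{budget} shows that there are $O(j)$ stray points.

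On the inner triangles of $z+T$ we have $f(x)-\|x-z\|^2\ge\frac{26}3-7=\frac53$. If $l\ge2$ points occupy $z$ and $\eta$ is small, it follows that $J\ge l-1$ on these triangles. By \eqref{budget}, the surpluses $l-1$ add up to $O(j)$. Since $\card(\alpha)\ge3^k-j$, the number of unoccupied points of $Z$ is also $O(j)$.

Let $\B$ consist of those $z\in Z$ that lie within $\rho_0+20$ of a stray point, or of a point of $Z$ that is not occupied exactly once. Then $\card(\B)\le Cj$. If $z$ is occupied exactly once, let $a_z$ denote the point occupying it.

\emph{Step 3: decay.} Let $z\in Z\setminus\B$. Let $\delta\le\eta$ be the maximum of $\|a_{z'}-z'\|$ over $z'=z$ and the points $z'\in Z$ adjacent to $z$.

Suppose that $x\in K\cap M(a_z|\alpha)$ lies in $z'+T$ with $z'\in Z\setminus\{z\}$. By Step~1, $\|z'-z\|\le\rho_0+5$, so $a_{z'}$ is defined. Therefore
\[
\|x-z\|\le\|x-z'\|+\|a_z-z\|+\|a_{z'}-z'\|\le5 .
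\]
Hence $\|z-z'\|\le9$, so $z'$ is adjacent to $z$, and $\|x-z\|^2-\|x-z'\|^2\le18\delta$. The left side of the last inequality is affine in $x$, with values $0$, $48$, $96$ at the corners of $z'+T$. It follows that $x$ is within $3\delta$ of the common corner.

Conversely, suppose that $x\in K\cap(z+T)$ has a nearest point $b\in\alpha$ different from $a_z$. Then $\|b-z\|\le8+\eta$, so $b=a_{z'}$ for some $z'$ adjacent to $z$. The same argument puts $x$ within $3\delta$ of a corner of $z+T$.

Thus $M(a_z|\alpha)\cap K$ and $(z+T)\cap K$ differ only inside three balls of radius $3\delta$, of total measure $O(\delta^D)$. Their centroids are $a_z$ and $z$, and the second set has measure $9$. So for small $\eta$,
\[
\|a_z-z\|\le C_1\delta^D,
\]
where $C_1\ge1$ is absolute and independent of $\eta$.

Let $\varepsilon_m$ be $C_1^{1/(D-1)}$ times the maximum of $\|a_z-z\|$ over all $z$ at graph distance at least $m$ from $\B$, with $\varepsilon_m=0$ if there is no such $z$. We have shown that $\varepsilon_{m+1}\le\varepsilon_m^D$ for $m\ge1$. Fix $\eta$ so small that also $C_1^{1/(D-1)}\eta\le2^{-D}$. Then $\varepsilon_m\le2^{-D^m}$ by induction. Undoing the dilation proves the theorem.
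\end{proof}

\begin{remark}
Start from $\A_k$ and replace some of the points $a(\omega)$ by the three points $a(\omega1),a(\omega2),a(\omega3)$. This shows that the upper quantization coefficient of the gasket is at most
\[
\tfrac19\max_{1\le\nu\le3}\nu^\gamma\big(1-\tfrac38(\nu-1)\big)<0.167 .
\]
By Theorem~\ref{Th1} it exceeds $0.121$. Its exact value remains open.
\end{remark}

\end{document}
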